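# A Short Proof of Asymptotic Normality for the Value Estimator in High-Dimensional Q-Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

High-dimensional Q-learning estimates the value of an optimal dynamic treatment regime by alternating penalized regression with hard thresholding. Zhu, Zeng, and Song (2019, Theorem 4) state that this estimator is asymptotically normal after a bias correction, even when many patients have zero treatment effect. In this article, we derive the limit from two lemmas, each applied once per stage, and one scalar central limit theorem. The theorem is false exactly as printed, and we show by examples why it needs repair. Under explicit conditions on the design and on the mass near the thresholds, we prove that the published centering is correct if and only if one omitted bias term is negligible. For sub-Gaussian covariates and nonzero effects with a bounded density near zero, this gives the theorem over the whole published range of dimensions and tuning parameters.

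**KEYWORDS**
Hard threshold; Nonregularity; Oracle property; Q-learning; Value function

## 1. Introduction

A dynamic treatment regime chooses each treatment from the information available on a patient at that time. The mean reward under the best regime, called the optimal value, measures what such tailoring can achieve. Q-learning estimates it by working backward through the stages, fitting a regression at each and maximizing the fit over the treatments.

The maximum is not differentiable where the treatment effect vanishes, so nonrespondents make inference nonregular (Robins 2004). Remedies include thresholding (Chakraborty, Murphy, and Strecher 2010; Moodie and Richardson 2010), adaptive resampling (Laber et al. 2014), and online estimation (Luedtke and van der Laan 2016). For finitely supported covariates, Song et al. (2015) shrank individual effects to zero and linearized the rest through their signs. Chen, Austern, and Syrgkanis (2023) smoothed the maximum under a density bound on the nonzero effects, using one analysis for both the first-stage coefficients and the value. Cheng, Chen, and Wang (2026) treated a different high-dimensional recursion with a generalized linear terminal model.

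Our subject is the main result, Theorem 4, of Zhu, Zeng, and Song (2019), hereafter ZZS. It allows exponentially many covariates, growing active sets, and nonrespondents at both stages. ZZS reach it through three earlier theorems: a second-stage oracle theorem whose proof is referred to Fan and Lv (2011), a first-stage oracle theorem, and a multivariate limit theorem for the first-stage coefficients. We know of no other proof. We have not seen their online supplement, so our comparisons refer to the article itself.

In this article, we give a direct argument based on two observations. First, the penalized regression needs only a mean-square bound on the error in its response. One oracle argument therefore serves both stages, with no conditions on cross-stage covariances. Second, the pseudo-outcome and the value estimator apply the same thresholding map and differ only in the weight used to average it. One expansion therefore serves both, and the resulting linear equations telescope. The ingredients are familiar: the restricted-minimizer construction of Fan and Lv (2011), the basic inequality for least squares (Bühlmann and van de Geer 2011), the sign linearization of Song et al. (2015) and ZZS, and textbook moment inequalities.

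The printed statement cannot be proved without changes. Its variance contains a stray factor $1/2$, its centering omits the very smallest effects, and its hypotheses restrict neither the covariate tails nor the mass at the thresholds. We keep the estimator and all the published growth rates, and we list the added assumptions separately.

Section 2 recalls the estimator. Section 3 gives the conditions and the two lemmas, and Section 4 the main theorem. Counterexamples are in Section 5, followed by a discussion in Section 6. The Appendix contains the proofs.

## 2. High-Dimensional Q-learning With Hard Thresholding

We observe $n$ independent copies of $(O_1,A_1,R_1,O_2,A_2,R_2)$, with covariates $O_t$, treatments $A_t\in\{-1,1\}$, and rewards $R_t$. The distribution, dimensions, and tuning parameters may depend on $n$. Put $H_t=(1,O_t)\in\mathbb R^{p_t}$ and $X_t=(H_t,A_tH_t)$.

Let $\theta_t=(\beta_t,\psi_t)$ collect the nonzero true coefficients at stage $t$, and let $Z_t=(H_{tM},A_tH_{tI})$ be the corresponding subvector of $X_t$. Its dimension is $k_t\ge1$, and we write $k_1=s$ and $k_2=r$. The treatment effect and the maximized Q-function are
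$$u_t=H_{tI}^T\psi_t,\qquad V_t=H_{tM}^T\beta_t+|u_t|.$$
With $Y_2=R_2$ and $Y_1=R_1+V_2$, the linear Q-function models imply
$$Y_t=Z_t^T\theta_t+\epsilon_t,\qquad E(X_t\epsilon_t)=0.$$
The optimal value is $EV_1$.

Let $\mathbb P_n$ be the empirical measure and put $\hat Y_2=Y_2$. The procedure performs the following steps for $t=2$ and then for $t=1$.

*Step 1.* Find a local minimizer over $v\in\mathbb R^{2p_t}$ of
$$\tfrac12\,\mathbb P_n(\hat Y_t-X_t^Tv)^2+\sum_jp_{\lambda_t}(|v_j|).\tag{1}$$
Let $d_t=\min_j|\theta_{tj}|/2$. We call a local minimizer an *oracle minimizer* if it vanishes off the true support and its active part $\hat\theta_t=(\hat\beta_t,\hat\psi_t)$ satisfies $\max_j|\hat\theta_{tj}-\theta_{tj}|<d_t$. The minimizers considered by ZZS have this property with probability tending to one. We prove that oracle minimizers exist, and our results hold for any choice of them.

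*Step 2.* With $\hat u_t=H_{tI}^T\hat\psi_t$ and $T_t(x)=|x|\,1\{|x|>\varrho_t\}$, set
$$\hat V_t=H_{tM}^T\hat\beta_t+T_t(\hat u_t).$$

The first-stage response is $\hat Y_1=R_1+\hat V_2$, and the value estimator is $\mathbb P_n\hat V_1$.

## 3. Theoretical Properties

We write $Pf$ for the expectation over a new patient with the estimators held fixed. This is how we read the expectations in the bias terms of ZZS, whose Remark 3 treats the bias as random. Put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, $\|f\|_q=(P|f|^q)^{1/q}$, and $\|f\|_{\mathbb P_n}=(\mathbb P_nf^2)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, in which all vector remainders are measured. The positive constants $c$, $C$ and those implied by $\lesssim$ do not depend on $n$. Define
$$\Sigma_t=PZ_tZ_t^T,\quad h_t=\hat\theta_t-\theta_t,\quad \eta_2=\sqrt{r/n},\quad \eta_1=\varrho_2+\sqrt{s/n},\quad \delta_t=\sqrt{k_t}\,\eta_t.$$

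The following conditions, for $t=1,2$, are the part of the hypotheses of ZZS that we use.

(A1) $\lambda_{\min}(\Sigma_t)\ge c$, $\lambda_{\max}(\Sigma_2)\le C$, and $E\exp(c|\epsilon_t|)\le C$.

(A2) $r=o(n^{1/4})$, $s=o(n^{1/3})$, and $\log p_t=O(n^{\varsigma_t})$ for some $\varsigma_t\in(0,1/2)$.

(A3) The penalty $p_\lambda$ is nondecreasing, concave, and continuously differentiable on $[0,\infty)$, and $p_\lambda'(0+)/\lambda$ is a positive constant. Moreover,
$$\eta_t+n^{(\varsigma_t-1)/2}=o(\lambda_t),\qquad \lambda_t=o(d_t),\qquad p'_{\lambda_t}(d_t)=o\{(k_tn)^{-1/2}\}.$$

(A4) $\varrho_2=n^{-\vartheta}$ and $\varrho_1\asymp n^{-\gamma}$ with $\gamma>0$, where $r/\sqrt n=o(\varrho_2)$ and $s\varrho_2=o(\varrho_1)$. The cutoffs $\varpi_t\ge0$, which enter the bias terms below, satisfy $\varpi_2=O(r/\sqrt n)$ and $\varpi_1=O(s\varrho_2)$.

We add two conditions.

(B1) $\max_jE\exp(X_{tj}^2/C)\le2$, $\ P(A_t=a\mid H_t)\ge c$ for $a=\pm1$, and $\|\theta_1\|^2=O(s)$.

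(B2) For some $\kappa>1$,
$$(rs)^\kappa\,P\big\{u_t\ne0,\ \big||u_t|-\varrho_t\big|\le\delta_t\log n\big\}\to0.$$

*Remark 1.* ZZS write $\varrho_1=O(n^{-\gamma})$. We read this as an exact order, in line with their Remark 5. Corollary 1 below also covers the reading as an upper bound.

*Remark 2.* Condition B1 describes a randomized trial with sub-Gaussian covariates. Its last part holds if the coefficients or $EY_1^2$ are bounded. Condition B2 prevents effects from piling up at the threshold and does not restrict $P(u_t=0)$. It is automatic when $r$, $s$, and the laws of $u_1,u_2$ do not depend on $n$, because the event then lies in $\{0<|u_t|\le a_n\}$ with $a_n\to0$.

The first lemma handles Step 1. Let $e_t=\hat Y_t-Y_t$, so that $e_2=0$ and $e_1=\hat V_2-V_2$.

**Lemma 1.** *Under A1–A4 and B1, an oracle minimizer exists at each stage with probability tending to one. Any choice satisfies $\|h_t\|=O_P(\eta_t)$ and*
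$$\Sigma_th_t=\mathbb P_nZ_t(\epsilon_t+e_t)+o_P(n^{-1/2}).$$

The second lemma handles Step 2. The value estimator averages $\hat V_1$ with weight $W_1=1$, and the first-stage regression averages $\hat V_2$ with weight $W_2=Z_1$. These weights have dimensions $\ell_1=1$ and $\ell_2=s$. Define
$$\bar Z_t=\big(H_{tM},\ H_{tI}\operatorname{sgn}(u_t)1\{|\hat u_t|>\varrho_t,\,|u_t|>\varpi_t\}\big),\qquad M_t=PW_t\bar Z_t^T,$$
$$b_t=PW_t|u_t|1\{|\hat u_t|\le\varrho_t,\,|u_t|>\varpi_t\},\qquad \omega_t=PW_t|u_t|1\{|u_t|\le\varpi_t\}.$$
Here $b_1$ and $b_2$ are the biases $b$ and $\mathbf b$ of ZZS. A superscript $\circ$ means that each $\hat u_t$ is replaced by $u_t$, so $M_t^\circ$ is nonrandom.

**Lemma 2.** *Under A1–A4, B1, and B2, for $t=1,2$,*
$$\mathbb P_nW_t(\hat V_t-V_t)=M_th_t-b_t-\omega_t+o_P(n^{-1/2}),\qquad \|M_t-M_t^\circ\|=o_P\Big(\frac{\sqrt{\ell_tk_t}}{rs}\Big).$$

## 4. Optimal Value Estimation

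Define the row vectors $L_1=M_1\Sigma_1^{-1}$ and $L_2=L_1M_2\Sigma_2^{-1}$. The statistic in Theorem 4 of ZZS is
$$S_n=\sqrt n\,\big(\mathbb P_n\hat V_1-PV_1+b_1+L_1b_2\big).$$
Their variance is $\sigma_n^2=P(U-PU)^2$, where
$$U=V_1+L_1Z_1\epsilon_1+L_2Z_2\epsilon_2,$$
once the factor $1/2$ is deleted from their scores $F_1$ and $F_2$. Their own estimator $\hat F_2$ omits that factor. They assert that $S_n$ has a centered normal limit with this variance, which presupposes that the variance converges. The term missing from the centering is the nonrandom number
$$\omega=\omega_1+L_1^\circ\omega_2.$$

**Theorem 1.** *Under A1–A4, B1, and B2,*
$$S_n+\sqrt n\,\omega=\mathbb G_nU^\circ+o_P(1).\tag{2}$$
*If $\sigma_n^2\to\sigma^2<\infty$ in probability, then $S_n+\sqrt n\,\omega\xrightarrow{\mathcal D}N(0,\sigma^2)$. In that case $S_n\xrightarrow{\mathcal D}N(0,\sigma^2)$ if and only if $\sqrt n\,\omega\to0$. If $\sigma_n$ is merely bounded away from zero in probability, then $(S_n+\sqrt n\,\omega)/\sigma_n\xrightarrow{\mathcal D}N(0,1)$.*

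ZZS also assume $s=o(n^{\upsilon-1/4})$, without defining $\upsilon$. Theorem 1 does not need this assumption. We use it next with $\upsilon=\vartheta$, which also covers the more restrictive reading $\upsilon=\gamma$.

**Corollary 1.** *Assume A1–A4, B1, and $s=o(n^{\vartheta-1/4})$. Suppose that on $(-c,c)\setminus\{0\}$ the laws of $u_1$ and $u_2$ have densities bounded uniformly in $n$; atoms at zero are allowed. Then B2 holds and $\sqrt n\,\omega\to0$. Hence, if $\sigma_n^2\to\sigma^2<\infty$ in probability,*
$$\sqrt n\,\big(\mathbb P_n\hat V_1-PV_1+b_1+L_1b_2\big)\xrightarrow{\mathcal D}N(0,\sigma^2).$$
*This remains true if $\varrho_1\asymp n^{-\gamma}$ is weakened to $\varrho_1=O(n^{-\gamma})$ in A4.*

*Remark 3.* The published rates $r=o(n^{1/4})$ and $s=o(n^{\vartheta-1/4})$ are exactly those that guarantee $\sqrt n\,\varpi_t^2\to0$, which suggests that a bounded density was intended. No density is needed in Theorem 1. In particular, the permitted choice $\varpi_1=\varpi_2=0$ gives $\omega=0$.

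## 5. Counterexamples

Let $A_1,A_2$ be fair signs, let $\epsilon_1,\epsilon_2$ be standard normal, and let $O$ be a bounded scalar with $EO^2=1$, all independent. Put $O_1=O_2=O$ and
$$R_2=A_2+\epsilon_2,\qquad R_1=A_1u_1-1+\epsilon_1,$$
where $u_1$ is $O$ or $1+O$. Then $V_2=1$, $Y_1=A_1u_1+\epsilon_1$, $r=1$, and $s\le2$. Since $PZ_1=0$, the terms $M_2$, $b_2$, and $\omega_2$ vanish.

Use the SCAD penalty (Fan and Li 2001) with $\lambda_t=n^{-1/4}$, take $\varsigma_t=1/4$, and use the exponents chosen by ZZS:
$$\varrho_1=n^{-1/3},\qquad \varpi_1=\varrho_2=n^{-2/5},\qquad \varpi_2=n^{-1/2}.$$
In each example $\Sigma_t$ tends to the identity, $d_t=1/2$, and the penalty is eventually constant on $[1/2,\infty)$. The printed hypotheses of ZZS hold, with standardization read as unit second moments.

*Example 1 (the centering).* Let $u_1=O=\sqrt{11}\,\xi^5$, with $\xi$ uniform on $(-1,1)$. Theorem 1 applies by Remark 2, and $\sigma^2=1$. However, $\omega\asymp\varpi_1^{6/5}=n^{-12/25}$, so $S_n\to-\infty$ in probability.

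*Example 2 (the variance).* Let $u_1=O$ be a fair sign. With probability tending to one, $b_1=0$ and $\mathbb P_n\hat V_1=\hat\psi_1$. Hence $S_n=\mathbb G_n(A_1O\epsilon_1)+o_P(1)$ tends to $N(0,1)$. The printed factor $1/2$ would give variance $1/4$.

*Example 3 (mass at the threshold).* Let $u_1=1+O$, where $O$ equals $\varrho_1-1$ (group $a$) or $\{2-(1-\varrho_1)^2\}^{1/2}$ (group $b$) with equal probability. Then B1 holds and $\omega=0$, but B2 fails. Let $\pi_b$ be the sample proportion of group $b$, and let $\Delta_a,\Delta_b$ be the errors of the two fitted effects. These fits are group means of $A_1\hat Y_1$, so
$$\big(\sqrt n(2\pi_b-1),\ \sqrt{n/2}\,\Delta_b,\ \sqrt{n/2}\,\Delta_a\big)\xrightarrow{\mathcal D}(N_1,N_2,N_3),$$
with independent standard normal limits. With probability tending to one, $b_1=\tfrac12\varrho_11\{\Delta_a\le0\}$. Therefore
$$S_n=\sqrt n\big\{2\pi_b-1+\tfrac12\Delta_b+\tfrac12(\Delta_a)_+\big\}+o_P(1)\xrightarrow{\mathcal D}N_1+\frac{N_2+(N_3)_+}{\sqrt2},$$
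and this limit has positive mean.

*Example 4 (covariate tails).* In Example 2, append to $O_2$ another $n^3$ independent covariates. Each equals $n$ or $-n$ with probability $n^{-2}/2$ apiece and is zero otherwise. With probability tending to one, one of them is nonzero for the first patient only. At any consistent fit with the correct support, the corresponding derivative of the squared-error term in (1) is that patient's $\pm\epsilon_2+o_P(1)$. Its absolute value exceeds $\lambda_2$ with probability tending to one, so the estimator in the theorem does not exist.

## 6. Discussion

The proof needs no limit law for either coefficient vector. It does not use the cross-covariance bounds, the local concavity conditions, or the independence of $Z_1$ and $\epsilon_1$ assumed by ZZS. Lemma 1 also improves their first-stage rate from $\sqrt s\,n^{-\vartheta}$ to $n^{-\vartheta}+\sqrt{s/n}$.

The examples show that the tail condition and B2 cannot simply be deleted, but we do not claim that B1 and B2 are the weakest possible repair. Like Theorem 4 of ZZS, our results concern the population bias terms. Replacing them by estimates in a confidence interval is a separate question.

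## Appendix: Proofs

We use three standard inequalities.

* *Bernstein's inequality* (van der Vaart 1998, Lemma 19.33). For bounded $f_1,\dots,f_N$,
$$E\max_j|\mathbb G_nf_j|\lesssim\max_j\|f_j\|_2\sqrt{\log(1+N)}+\max_j\|f_j\|_\infty\frac{\log(1+N)}{\sqrt n}.$$
* *Rosenthal's inequality* (Rosenthal 1970). If $Pf=0$ and $q\ge2$ is fixed, then $(E|\mathbb G_nf|^q)^{1/q}\lesssim\|f\|_2+n^{1/q-1/2}\|f\|_q$.
* *The VC maximal inequality* (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). For a measurable VC-subgraph class of index $m$ with envelope $F$, $E\sup_f|\mathbb G_nf|^2\lesssim m\,PF^2$.

By A1 and B1, $\epsilon_t$ and the coordinates of $X_t$ have bounded moments of each fixed order. Thus $\|Z_t\|$ and $\|W_t\|$ have $L^q$ norms $O(\sqrt{k_t})$ and $O(\sqrt{\ell_t})$. Conditions A2 and A4 give $\gamma<\vartheta<1/2$, $\varpi_t=o(\varrho_t)$, $rs=o(\sqrt n)$, and
$$k_t\eta_t\to0,\qquad \ell_t\varrho_t^2\to0,\qquad \ell_tk_t\delta_t^2\to0.\tag{3}$$
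The last quantity is $(s\eta_1)^2$ for $t=1$ and $r^2(rs)/n$ for $t=2$. We drop the index $t$ when an argument applies to both stages.

### A.1. Proof of Lemma 1

It suffices to prove the lemma at a stage where $\|e\|_{\mathbb P_n}=O_P(\eta)$. This holds trivially for $t=2$. It then holds for $t=1$, because $|e_1|\le\varrho_2+2\|Z_2\|\|h_2\|$ gives $\|e_1\|_{\mathbb P_n}\le\varrho_2+O_P(r/\sqrt n)$.

Put $\hat\Sigma=\mathbb P_nZZ^T$. Computing second moments gives
$$\|\mathbb P_nZ\epsilon\|=O_P(\sqrt{k/n}),\qquad\|\hat\Sigma-\Sigma\|=O_P(k/\sqrt n)=o_P(1).$$
For a large constant $K$, with probability tending to one, all observed covariates are bounded by $Kn^{\varsigma/2}$ and all errors by $K\log n$. Truncation at these levels changes the means of $X_j^2$ and $X_j\epsilon$ by $O(1/n)$. Since $\varsigma<1/2$, Bernstein's inequality gives
$$\max_j\|X_j\|_{\mathbb P_n}=O_P(1),\qquad\max_j|\mathbb P_nX_j\epsilon|=O_P(n^{(\varsigma-1)/2}).\tag{4}$$

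Restrict (1) to points $\theta+h$ on the true support, in the box $\max_j|h_j|\le d$. Every active coordinate there has absolute value at least $d$. By concavity, the gradient of the penalty has norm at most $\sqrt k\,p'_\lambda(d)=o(n^{-1/2})$. Any oracle minimizer therefore satisfies
$$\hat\Sigma h=\mathbb P_nZ(\epsilon+e)+o(n^{-1/2}).\tag{5}$$
For an oracle minimizer, multiply (5) by $h^T$. For a minimizer over the box, compare its criterion with that of $\theta$. In either case,
$$\tfrac12\|Z^Th\|_{\mathbb P_n}^2\le\|e\|_{\mathbb P_n}\|Z^Th\|_{\mathbb P_n}+\|h\|\big\{\|\mathbb P_nZ\epsilon\|+o(n^{-1/2})\big\}.$$
With probability tending to one, $\lambda_{\min}(\hat\Sigma)\ge c/2$, and so
$$\|h\|\lesssim\|Z^Th\|_{\mathbb P_n}\lesssim\|e\|_{\mathbb P_n}+O_P(\sqrt{k/n})=O_P(\eta).\tag{6}$$
Replacing $\hat\Sigma$ by $\Sigma$ in (5) costs $O_P(k\eta/\sqrt n)=o_P(n^{-1/2})$, which proves the expansion.

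For existence, take a minimizer over the box. With probability tending to one it is interior, since $\eta=o(d)$. By (4), (6), and the Cauchy–Schwarz inequality, every partial derivative of the squared-error term at this point has absolute value at most
$$\max_j|\mathbb P_nX_j\epsilon|+\max_j\|X_j\|_{\mathbb P_n}\big(\|e\|_{\mathbb P_n}+\|Z^Th\|_{\mathbb P_n}\big)=o_P(\lambda).$$
This is less than $p'_\lambda(0+)$ with probability tending to one. By continuity, at any sufficiently close point, moving the inactive coordinates to zero does not increase (1). The point is thus a local minimizer in $\mathbb R^{2p}$. ∎

### A.2. Proof of Lemma 2

Write $\Delta=\hat u-u$ and split $\mathbb P_n=P+n^{-1/2}\mathbb G_n$.

*Step 1: the error is far below the threshold.* We claim that there is $\tau>0$ such that
$$\|\Delta_t\|_q=O_P(n^{-\tau}\varrho_t)\quad\text{for every fixed }q\ge4.\tag{7}$$
For $t=1$, Lemma 1 gives $\|\Delta_1\|_q=O_P(\delta_1)$, and A4 gives $\delta_1/\varrho_1=o(n^{(\gamma-\vartheta)/2}+n^{\vartheta-1/2})$.

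For $t=2$, let $v$ be a unit vector and put $g=v^T\Sigma_2^{-1}Z_2$. Then $\|g\|_2\lesssim1$, $\|g\epsilon_2\|_q\lesssim\sqrt r$, and $Pg^2\epsilon_2^2\le\|g\|_2\|g\epsilon_2^2\|_2\lesssim\sqrt r$. Rosenthal's inequality gives
$$\big(E|v^T\Sigma_2^{-1}\mathbb G_nZ_2\epsilon_2|^q\big)^{1/q}\lesssim r^{1/4}$$
uniformly in $v$. Take $v$ in the direction of $(0,H_{2I})$ for the new patient, and integrate over that patient. The expansion in Lemma 1 then yields $\|\Delta_2\|_q=O_P(r^{3/4}/\sqrt n)$. By A4, $r^{3/4}/\sqrt n=o(n^{(\vartheta-1/2)/4}\varrho_2)$. This proves (7).

*Step 2: the mean.* Take $n$ large enough that $\varpi\le\varrho/2$, and define $D$ by
$$\hat V-V=\bar Z^Th-|u|1\{|\hat u|\le\varrho,\,|u|>\varpi\}-|u|1\{|u|\le\varpi\}+D.\tag{8}$$
There are three cases.

* If $|\hat u|\le\varrho$, then $D=0$.
* If $|\hat u|>\varrho$ and $|u|>\varpi$, then $D=|\hat u|-\operatorname{sgn}(u)\hat u$. This is zero unless the signs differ, in which case $D=2|\hat u|$ and $|\Delta|\ge|\hat u|$.
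* If $|\hat u|>\varrho$ and $|u|\le\varpi$, then $D=|\hat u|$ and $|\Delta|\ge|\hat u|/2$.

Hence
$$0\le D\le2|\Delta|\,1\{|\Delta|>\varrho/2\}\le\varrho\,(2|\Delta|/\varrho)^q.$$
For large $q$, (7) gives $\|PWD\|\lesssim\sqrt\ell\,\|D\|_2=O_P(\sqrt\ell\,n^{-q\tau})=o_P(n^{-1/2})$. Multiplying (8) by $W$ and integrating, we obtain
$$PW(\hat V-V)=M_th_t-b_t-\omega_t+o_P(n^{-1/2}).$$

*Step 3: the slope.* By Lemma 1, we may fix a constant $K$ and work on the event $\|h\|\le K\eta$. A patient with $u\neq0$ can then cross the threshold only on the nonrandom set
$$\mathcal C=\big\{u\ne0,\ \big||u|-\varrho\big|\le K\eta\|Z\|\big\}.$$
Jensen's inequality gives $P\exp\{\|Z\|^2/(Ck)\}\le2$, so $P(K\|Z\|>\sqrt k\log n)$ decays faster than any power of $n$. Together with B2, this shows that $\|1_{\mathcal C}\|_\kappa=o\{1/(rs)\}$. Since $\bar Z=\bar Z^\circ$ off $\mathcal C$, Hölder's inequality gives
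$$\|M-M^\circ\|\le P\big(\|W\|\|Z\|1_{\mathcal C}\big)\lesssim\sqrt{\ell k}\,\|1_{\mathcal C}\|_\kappa.$$
This is the second assertion of the lemma.

*Step 4: the fluctuation.* It remains to show that $\mathbb G_nW(\hat V-V)=o_P(1)$. For $v=(v_M,v_I)$ with $\|v\|\le K\eta$, put
$$f_v=H_M^Tv_M+T(u+H_I^Tv_I)-T(u).$$
Then $\hat V-V=f_h-|u|1\{|u|\le\varrho\}$. The last term is a fixed function, and its contribution has mean square $O(\ell\varrho^2)=o(1)$.

Since $T(x)=(|x|-\varrho)_++\varrho1\{|x|>\varrho\}$, the functions $f_v$ have envelope
$$F=2K\eta\|Z\|+\varrho1_{\mathcal C},$$
where for $u=0$ we use $T(x)\le|x|$. Let $w$ be a coordinate of $W$. Whether a point lies in the subgraph of $wf_v$ is decided by five inequalities that are affine in $v$: two select the linear piece of $T$, and three compare the pieces with the ordinate. Each inequality defines a class of VC dimension at most $k+1$. By Sauer's lemma, the subgraphs pick out at most $\{eN/(k+1)\}^{5(k+1)}$ subsets of $N>k$ points, so their VC index is $O(k)$. The class is measurable because $f_v$ is jointly Borel in $v$ and the data.

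Hölder's inequality gives $\|wF\|_2\lesssim\|F\|_{2\kappa}$. Summing the maximal inequality over the coordinates of $W$, we find
$$E\sup_v\|\mathbb G_nWf_v\|^2\lesssim\ell k\,\|F\|_{2\kappa}^2\lesssim\ell k\big(\delta^2+\|1_{\mathcal C}\|_\kappa\big).$$
The right side tends to zero by (3), Step 3, and $\ell k\le rs$. ∎

### A.3. Proof of Theorem 1

For any $v=(v_M,v_I)$, randomization gives
$$(v^T\bar Z)^2\le\max_{a=\pm1}(v_M^TH_M+a\,v_I^TH_I)^2\le c^{-1}E\{(v^TZ)^2\mid H\}.$$
By the Cauchy–Schwarz inequality, $M_1\Sigma_1^{-1/2}$ and $\Sigma_1^{-1/2}M_2\Sigma_2^{-1/2}$ have bounded norms. By A1, so do $L_1$, $L_2$, and $\Sigma_1^{-1}M_2\Sigma_2^{-1}$. The same bounds hold for the $\circ$ versions.

Lemmas 1 and 2 give the following equations, each up to $o_P(n^{-1/2})$:
$$\begin{aligned}
\mathbb P_n\hat V_1&=\mathbb P_nV_1+M_1h_1-b_1-\omega_1,\\
\Sigma_1h_1&=\mathbb P_nZ_1\epsilon_1+M_2h_2-b_2-\omega_2,\\
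\Sigma_2h_2&=\mathbb P_nZ_2\epsilon_2.
\end{aligned}$$
Multiply them by $1$, $L_1$, and $L_2$, respectively, and add. Both $h_1$ and $h_2$ cancel, leaving
$$S_n+\sqrt n(\omega_1+L_1\omega_2)=\mathbb G_nV_1+L_1\mathbb G_nZ_1\epsilon_1+L_2\mathbb G_nZ_2\epsilon_2+o_P(1).\tag{9}$$

By Lemma 2, $\|L_1-L_1^\circ\|=o_P\{1/(r\sqrt s)\}$ and
$$L_2-L_2^\circ=(M_1-M_1^\circ)\Sigma_1^{-1}M_2\Sigma_2^{-1}+L_1^\circ(M_2-M_2^\circ)\Sigma_2^{-1}=o_P(r^{-1/2}).$$
Also $P\|Z_t\epsilon_t\|^2\lesssim k_t$ and $\sqrt n\,\|\omega_2\|\lesssim\sqrt{ns}\,\varpi_2\lesssim r\sqrt s$. We may therefore replace $L_t$ by $L_t^\circ$ in (9), which proves (2). The same bounds give $\|U-U^\circ\|_2=o_P(1)$, so $\sigma_n$ differs from the standard deviation of $U^\circ$ by $o_P(1)$.

Finally,
$$\|U^\circ\|_6\lesssim\sqrt s\,\|\theta_1\|+\sqrt s+\sqrt r=o(n^{1/3}),$$
so $n^{-2}P|U^\circ-PU^\circ|^6\to0$. Lyapunov's theorem gives both normal limits, with Chebyshev's inequality covering the case $\sigma=0$. Because $\sqrt n\,\omega$ is nonrandom, removing it preserves the limit $N(0,\sigma^2)$ exactly when it tends to zero. ∎

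### A.4. Proof of Corollary 1

Put $\alpha=\vartheta-1/4$. Then $s=o(n^\alpha)$ and $r=o(n^{1/4-\alpha})$, so $0<\alpha<1/4$. The probability in B2 is $O(\delta_t\log n)$, and
$$rs\,\delta_2=o(n^{-\alpha}),\qquad rs\,\delta_1=o(n^{-\alpha/2}+n^{\alpha-1/4}).$$
Thus B2 holds for $\kappa$ close to one.

The density bound gives $\omega_1\lesssim\varpi_1^2=o(n^{-1/2})$. With Hölder's inequality, it also gives $\|\omega_2\|\lesssim\sqrt s\,(r/\sqrt n)^{1+1/\kappa}$. This is $o(n^{-1/2})$ for $\kappa$ close to one, because $\sqrt s\,r^2/n=o(n^{-1/2-3\alpha/2})$. Since $L_1^\circ$ is bounded, $\sqrt n\,\omega\to0$.

The exact order of $\varrho_1$ was used only to prove (7) for $t=1$, and the density bound gives that estimate directly. Indeed,
$$\big|T_2(\hat u_2)-|u_2|\big|\le2|\Delta_2|+|u_2|1\{|u_2|\le2\varrho_2\}$$
and $\lambda_{\max}(\hat\Sigma_2)=O_P(1)$, so $\|e_1\|_{\mathbb P_n}=O_P(\sqrt{r/n}+\varrho_2^{3/2})$. By (6), for some $\tau>0$ not depending on $q$,
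$$\|\Delta_1\|_q=O_P\big\{s\big(\sqrt{r/n}+\varrho_2^{3/2}\big)\big\}=O_P(n^{-\tau}s\varrho_2)=O_P(n^{-\tau}\varrho_1).\qquad∎$$
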